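# Iterated Logarithmic Rates for Nonconvex Functional Constrained Optimization with Vanishing Slater Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point methods that penalize both the objective and the constraints reach approximate Fritz-John points in polynomially many steps, with or without Constraint Qualification (CQ). We ask how fast their iterates approach their limit. On semialgebraic problems with CQ, the known rates for methods of this type are polynomial or better. We show that without CQ, the error in dimension $d$ can decay like a negative power of $\log\log\cdots\log k$, with $d-1$ logarithms. This happens from an open set of initial points, for a convex objective with quadratic growth, although every subproblem has a Slater point. The number $d-1$ is exact among runs that do not oscillate, and among all convergent runs when $d\le2$. Iterated logarithms of any depth also occur for a linear objective with one polynomial constraint, and for SCAD constraints.

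## 1 Introduction

This paper concerns constrained problems
$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1.1}
$$
where $X\subseteq\mathbb R^d$ is closed and convex, and $f,g$ are Lipschitz and $\rho$-weakly convex. Several constraints can be handled by taking their maximum. Our question connects two lines of work.

**Proximal Steps with Penalized Constraints.** For $\hat\rho>\rho$, the methods of Ma et al. [13], Boob et al. [6], and Jia and Grimmer [11] approximate the iteration
$$
x_{k+1}=T(x_k):=\operatorname*{argmin}_{x\in X}\Big\{f(x)+\tfrac{\hat\rho}{2}\|x-x_k\|^2\ \Big|\ g(x)+\tfrac{\hat\rho}{2}\|x-x_k\|^2\le0\Big\}. \tag{1.2}
$$
We call a sequence generated by (1.2) a *run*. Jia and Grimmer showed that $O(\epsilon^{-2})$ steps give an approximate Fritz-John (FJ) point without any CQ. In some of their experiments with SCAD constraints, the iterates settle while the Lagrange multipliers diverge.

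**Rates on Semialgebraic Problems.** For semialgebraic data, the Łojasiewicz inequality usually gives $\|x_k-x^*\|=O(k^{-\nu})$ for some $\nu>0$ [1, 5]. With functional constraints, such results assume a condition like the Mangasarian-Fromovitz CQ (MFCQ). The FJ guarantee does not replace them, since it is obtained by finding a short step, and a step may be short only because the feasible set of (1.2) is small. So we ask: *how slowly can (1.2) converge on a semialgebraic problem when its Slater points disappear in the limit?*

### 1.1 Contribution

Let $\log^{[j]}$ and $\exp^{[j]}$ denote $j$-fold compositions, with $j=0$ giving the identity.

**Iterated Logarithmic Lower Bounds.** In every dimension $d$, Theorem 3.1 gives a problem whose runs converge to the unique minimizer $x^*$ but satisfy
$$\|x_k-x^*\|\ge\big(4\log^{[d-1]}k\big)^{-2}$$
for large $k$. Theorem 3.2 obtains $d-2$ logarithms with a linear objective and a polynomial constraint, so nonsmoothness is not the cause.

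**Matching Upper Bounds.** Theorem 3.3 shows that every bounded non-oscillating run converges at a rate $(\log^{[d-1]}k)^{-\nu}$. The runs of Theorem 3.1 do not oscillate, so the number of logarithms is exact for this class. For $d\le2$, Theorem 3.4 gives the same rate for the objective gap of every convergent run. For $d\ge3$, we have not been able to remove the non-oscillation hypothesis.

**Slow Convergence and Jamming under SCAD Constraints.** Theorem 5.1 obtains $d-3$ logarithms with the SCAD constraint of [11]. There the limit is a global minimizer and a Karush-Kuhn-Tucker (KKT) point, yet approximate KKT stationarity takes a tower of exponentials of iterations. Theorem 5.2 describes the opposite behavior: linear convergence to a non-KKT point, with multipliers growing by an explicit ratio.

### 1.2 Related Work

**Łojasiewicz Rates with Functional Constraints.** Attouch and Bolte [1] proved finite, linear, or polynomial convergence of the proximal point method. The closest work to ours is that of Bolte and Pauwels [5]. They proved the same trichotomy for semialgebraic inner approximation schemes, the family to which (1.2) belongs, under a qualification condition. Yu et al. [16] derived rates from Kurdyka-Łojasiewicz exponents under MFCQ. Recently, Xu et al. [15] did so for weakly convex constraints through an exact penalty function. Our results show that without CQ the polynomial form of these rates is lost. We know of no earlier iterated logarithmic rate, upper or lower, for such methods.

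**Comparison with Jia and Grimmer [11].** Their bounds, like those of Hinder and Ye [10] for barrier methods, count the iterations needed to make an FJ residual small. They remain valid on our examples. We measure the distance and objective gap to the limit.

**Failure of Constraint Qualification.** For semialgebraic data, MFCQ fails at only finitely many constraint levels [4]. For SCAD these are the levels that correspond to an integer sparsity budget [7, 11]. Convergence of feasible methods to nonstationary points, known as jamming, goes back at least to Wolfe [17].

**Orders of Infinity.** Our proof of Theorem 3.3 adapts a classical idea from Hardy fields: logarithmic differentiation lowers the growth class, and transcendence degree bounds the number of classes. See Rosenlicht [14] and, for sequences, Boshernitzan [8]. Non-oscillation is delicate even for analytic gradient flows. There it strengthens Thom's gradient conjecture [12] and, as far as we know, has been proved only in special cases such as [9].

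### 1.3 Vignette: Where the Logarithms Come From

The following heuristic is made rigorous in Section 4. Consider
$$w_1^2+\frac{w_2^2}{w_1}+\dots+\frac{w_d^2}{w_{d-1}}\qquad\text{where } 1\gg w_1\gg\dots\gg w_d>0 .$$
Its gradient flow is close to $\dot w_i=-2w_i/w_{i-1}$, with $w_0=1$. Thus $w_1$ decays exponentially in time, and each later coordinate is exponentially small in terms of the one before it. Ordinarily these tiny coordinates have no effect on the rate.

Now impose $-w_d^5\le0$. A step of (1.2) has length at most about $w_d^{5/2}$, so $w_d$ can decay only polynomially in $k$. If the iterates follow the path of the flow, then $w_{d-1}$ decays like a power of $1/\log k$, $w_{d-2}$ like a power of $1/\log\log k$, and so on. The smallest coordinate limits the step, while the largest determines the error.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, $\partial$ for the Clarke subdifferential, and $N_X$ for the normal cone. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. Put
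$$\kappa=\sqrt{\hat\rho/2},\qquad \mathcal F=\{x\in X\mid g(x)\le0\}.$$

**Definition 2.1** ([11]). A point $x\in\mathcal F$ is *$\epsilon$-KKT* if some $\lambda\ge0$, $\zeta_f\in\partial f(x)$ and $\zeta_g\in\partial g(x)$ satisfy $\operatorname{dist}(\zeta_f+\lambda\zeta_g,-N_X(x))\le\epsilon$ and $|\lambda g(x)|\le\epsilon^2$. A feasible point within distance $\epsilon$ of such a point is *$(\epsilon,\epsilon)$-KKT*.

**Definition 2.2.** A sequence $(x_k)$ is *non-oscillating* if, for every real polynomial $Q$, the sign of $Q(x_k)$ in $\{-1,0,1\}$ is eventually constant.

We work under the following assumptions.

**Assumption A.** The functions $f,g$ are $M$-Lipschitz and $\rho$-weakly convex on an open convex set containing $X$. Moreover, $\hat\rho>\rho$ and $x_0\in\mathcal F$.

**Assumption B.** The set $X$ and the functions $f,g$ are semialgebraic.

Besides the Tarski-Seidenberg theorem and the curve selection lemma, we use three standard facts [2, 3].

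- **(S1)** The image of a semialgebraic map $\mathbb R^d\to\mathbb R^{d+1}$ lies in the zero set of a nonzero polynomial.
- **(S2)** If $\psi_1,\psi_2$ are continuous and semialgebraic on a compact semialgebraic set, and $\psi_2$ vanishes wherever $\psi_1$ does, then $|\psi_2|^N\le C|\psi_1|$ for some $N,C$.
- **(S3)** Over any real closed field, a semialgebraic function of one variable $z$ is, as $z\downarrow0$, either identically zero or asymptotic to $cz^b$, with $c\neq0$ and $b$ rational.

The next lemma collects basic properties of a step.

**Lemma 2.1.** *Under Assumption A, $T:\mathcal F\to\mathcal F$ is continuous. Under Assumption B it is also semialgebraic. For $x'=T(x)$ and every $z$ on the segment $[x,x']$,*
$$f(x')\le f(x)-\kappa^2\|x'-x\|^2,\qquad g(z)\le-\kappa^2\|z-x\|^2. \tag{2.1}$$
*If $x'\in\operatorname{int}X$, there are $\alpha,\beta\ge0$ with $\alpha+\beta=1/\hat\rho$ such that*
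$$x-x'\in\alpha\,\partial f(x')+\beta\,\partial g(x'),\qquad \beta\big(g(x')+\kappa^2\|x'-x\|^2\big)=0. \tag{2.2}$$

When $\alpha>0$, the Lagrange multiplier of the step is $\lambda=\beta/\alpha$. By (2.1), $g(x_0)<0$ implies $g(x_k)<0$ for all $k$. Each $x_k$ is then a Slater point of its own subproblem.

## 3 Rates of Convergence

We first describe the mechanism shared by our examples, and then state the lower and upper bounds. Proofs are in Section 4.

### 3.1 A Cascade of Scales

Let $P=\{w\in\mathbb R^n\mid 1\ge w_1\ge\dots\ge w_n\ge0\}$. With the conventions $w_0=1$ and $0/0=0$, define
$$\varphi(w)=\sum_{i=1}^n\frac{w_i^2}{w_{i-1}},\qquad h(w)=\min_{z\in P}\big\{\varphi(z)+2\sqrt n\,\|w-z\|\big\}.$$
On $P$, the function $\varphi$ is continuous and convex, and its partial derivatives in the interior lie in $[-1,2]$. Hence $h$ is a convex, Lipschitz, semialgebraic extension of $\varphi|_P$ to $\mathbb R^n$. Since $\varphi(z)\ge\|z\|_\infty^2$ on $P$, and $\|\cdot\|_\infty^2$ is $2$-Lipschitz on $[-1,1]^n$,
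$$h(0)=0,\qquad h(w)\ge\|w\|_\infty^2\quad\text{on }[-1,1]^n. \tag{3.1}$$

Our runs stay in the open set
$$W=\{w\mid 0<w_1<10^{-4},\ \ 0<w_{i+1}<w_i^2\ \text{ for } 1\le i<n\}.$$
For $w\in W$, we call $w\to w'$ a *cascade step of size* $\tau\ge0$ if
$$\|w'-w\|\le5w_n^2,\qquad w-w'=\tau\big(\nabla\varphi(w')+\eta\big),\qquad |\eta_i|\le\frac{w_i'}{4w_{i-1}'}\ \text{ for all } i.$$

**Lemma 3.1.** *Let $w\in W$.*

*(a) If $\|w'-w\|\le5w_n^2$, then $w'\in\operatorname{int}P$, every $w_i'/w_i$ lies in $[0.999,1.001]$, and $\|\nabla\varphi(w')\|\le10^{-3}$.*

*(b) If $w\to w'$ is a cascade step of size $\tau$, then $w'\in W$, $w'\le w$ coordinatewise, and $\|w-w'\|\le10^{-3}\tau$.*

*(c) Let $w=w^0\to w^1\to\cdots$ be cascade steps of sizes $\tau_k\ge c\,(w_n^{k+1})^q$, for constants $c,q>0$. Then $w^k\to0$, the sequence is non-oscillating, and for large $k$,*
$$w_1^k\ge\big(4\log^{[n-1]}k\big)^{-2}.$$

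### 3.2 Slowly Converging Runs

**Theorem 3.1.** *Let $n=d\ge1$, $X=[-\frac14,\frac14]^d$, $f=h$ and $g(w)=-w_d^5$. For every $\hat\rho\ge3$ and $x_0\in W$, the run is non-oscillating and converges to the unique minimizer $x^*=0$. For large $k$,*
$$\|x_k-x^*\|\ge\big(4\log^{[d-1]}k\big)^{-2},\qquad f(x_k)-f(x^*)\ge\big(4\log^{[d-1]}k\big)^{-4}.$$

Here $\rho=2$ suffices, the feasible set is a box, and the objective has quadratic growth by (3.1). The limit is a KKT point with multiplier zero. At the cost of one dimension, the data can be made polynomial.

**Theorem 3.2.** *Let $d=n+1\ge2$, $x=(w,t)$, $X=[0,1]^d$ and $m(w)=(w_1\cdots w_n)^4$. Let $f(w,t)=t$, and let $g$ be the polynomial $m(w)(\varphi(w)-t)$. For every $\hat\rho>\max\{\rho,3\}$, there is a nonempty open set of initial points whose runs converge to the global minimizer $0$ and satisfy, for large $k$,*
$$f(x_k)-f(0)\ge\big(4\log^{[d-2]}k\big)^{-4}.$$

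**Remark 1.** These bounds concern the exact iteration (1.2). They are not oracle lower bounds, and a particular inexact solver may follow a different path. However, exact steps meet every subproblem tolerance, so no analysis based only on such tolerances can give a faster rate.

### 3.3 Matching Upper Bounds

**Theorem 3.3.** *Under Assumptions A and B, every bounded non-oscillating run converges to a point $x^*$. For some $\nu>0$ and all large $k$,*
$$\|x_k-x^*\|\le\big(\log^{[d-1]}k\big)^{-\nu}.$$

The objective gap is at most $M$ times this bound. In the plane, we can drop non-oscillation by using the following description of semialgebraic functions near a curve.

**Lemma 3.2.** *Let $Y\subseteq\mathbb R^2$ be closed and semialgebraic with $0\in Y$. Let $v=\operatorname{dist}(\cdot,Y)$, and let $R:\mathbb R^2\to\mathbb R$ be semialgebraic. There are $N\geq2$ and $\delta>0$ such that on each of the finitely many connected components of*
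$$\Omega=\{x\mid \|x\|<\delta,\ 0<v(x)<\|x\|^N\},$$
*either $R\le0$, or $R$ lies between two positive multiples of $\|x\|^av(x)^b$ for some rationals $a,b$.*

**Theorem 3.4.** *Let Assumptions A and B hold with $d\le2$. If a run converges to $x^*$, then for some $\nu>0$ and all large $k$,*
$$f(x_k)-f(x^*)\le\big(\log^{[d-1]}k\big)^{-\nu}.$$

## 4 Convergence Analysis

Throughout, primes denote values at the next point, and $\Delta=x'-x$.

### 4.1 Proof of Theorem 3.1

Let $w\in W$ and $w'=T(w)$. The subproblem constraint is $\kappa^2\|\Delta\|^2\le(w_d')^5$. Since $\kappa\ge1$ and $w_d'\le\frac14$,
$$\|\Delta\|\le\tfrac12(w_d')^2\le\tfrac18w_d'.$$
So $w_d'\le\frac87w_d$ and $\|\Delta\|\le w_d^2$. By Lemma 3.1(a), $w'$ is interior to both $P$ and $X$. Then (2.2) reads
$$w-w'=\alpha\nabla\varphi(w')-5\beta(w_d')^4\,\mathbf e_d .$$

We claim that $\alpha\ge(w_d')^{5/2}/\hat\rho$. This is clear if $\beta=0$. Otherwise the constraint is active, and $\|\nabla\varphi(w')\|\le1$ gives
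$$\alpha\ge\|\Delta\|-5\beta(w_d')^4\ge\frac{(w_d')^{5/2}}{\kappa}-\frac{5(w_d')^4}{2\kappa^2}\ge\frac{(w_d')^{5/2}}{2\kappa}\ge\frac{(w_d')^{5/2}}{\hat\rho}.$$

Since $\beta\le1/\hat\rho$, the vector $\eta=-5(\beta/\alpha)(w_d')^4\mathbf e_d$ has $|\eta_d|\le5(w_d')^{3/2}\le w_d'/4$. Thus $w\to w'$ is a cascade step of size $\alpha$. By Lemma 3.1(b), the same holds at every iteration. Lemma 3.1(c) and $\varphi(w)\ge w_1^2$ complete the proof. ∎

### 4.2 Proof of Theorem 3.2

Write $\sigma=t-\varphi(w)$, so that $g=-m\sigma$. We show that the set
$$w\in W,\qquad 0<\sigma\le m/\kappa^2, \tag{4.1}$$
which has nonempty interior, is invariant.

*The step is short.* Let $x$ satisfy (4.1), and let $x'$ be any feasible point of the subproblem with $\|\Delta\|\le w_n^2$. Since $\sum_i1/w_i\le2/w_n$, we have $m'/m\in[0.99,1.01]$. Lemma 3.1(a) gives $|\sigma'-\sigma|\le1.01\|\Delta\|$. Hence
$$\kappa^2\|\Delta\|^2\le m'\sigma'\le1.01\,m\big(m/\kappa^2+1.01\|\Delta\|\big),$$
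which forces $\|\Delta\|\le2m/\kappa^2<w_n^2$. The subproblem's feasible set is convex and contains $x$, so all of its points satisfy this bound.

In particular, $x'=T(x)$ satisfies it. This point has $0<\sigma'\le4m/\kappa^2\le4w_n^4$, and it is interior to $X$.

*It is a cascade step.* Condition (2.2) reads
$$t-t'=\alpha-\beta m',\qquad w-w'=\beta m'\big(\nabla\varphi(w')+\eta\big),\qquad \eta_i=-4\sigma'/w_i'.$$
The bound on $\sigma'$ gives $|\eta_i|\le w_i'/4$. The first equation gives $\alpha\le3m/\kappa^2$, so $\beta\ge1/(4\kappa^2)$. Thus $w\to w'$ is a cascade step of size $\beta m'\ge(w_n')^{4n}/(4\kappa^2)$. By Lemma 3.1(b), $w'\in W$ and $\|w-w'\|\le10^{-3}m'/\kappa^2$.

*The slack stays small.* By (2.1), $t-t'\ge0$. Since $\beta>0$, we have $m'\sigma'=\kappa^2\|\Delta\|^2$. If $t-t'\le m'/(2\kappa^2)$, this identity gives $\sigma'\le m'/\kappa^2$. Otherwise,
$$\sigma'\le\sigma-(t-t')+\|w-w'\|\le(m-0.49\,m')/\kappa^2\le m'/\kappa^2.$$

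So (4.1) is invariant and Lemma 3.1(c) applies. Finally, $t_k=\varphi(w^k)+\sigma_k\to0$ and $t_k\ge(w_1^k)^2$. ∎

### 4.3 Proof of Theorem 3.3

All inequalities between sequences below are meant for large $k$. Call a real sequence *tame* if it eventually equals $\psi(x_k)$ for a semialgebraic $\psi$. Tame sequences are closed under semialgebraic operations. They are also closed under shifts, because $\psi\circ T$ is semialgebraic.

By non-oscillation, the run is eventually inside or eventually outside each semialgebraic set. So an inequality between tame sequences either holds eventually or fails eventually. In particular, tame sequences are eventually monotone, and the bounded run converges to some $x^*$.

If $x_k=x^*$ eventually, we are done. Otherwise $y_k=1/\|x_k-x^*\|$ is tame and tends to infinity. Its increments $\delta_k=y_{k+1}-y_k$ are eventually positive, and
$$\textstyle\sum_k\delta_k=\infty. \tag{4.2}$$

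For tame sequences $a,b$ tending to infinity, write $a\gg b$ if $a\ge b^N$ for each fixed $N$. If this fails, then $a\le b^N$ for some $N$. There is no chain of $d+1$ tame sequences ordered by $\gg$. Indeed, by (S1) they would satisfy a nonzero polynomial equation, in which the lexicographically leading monomial would dominate all the others.

Put $a^{(0)}=\max\{y,1/\delta\}$.

**Claim.** *If $a$ is tame, $a\le a^{(0)}$ and $a\gg y$, then there is a tame $b\ge y$ with $a\gg b$ and $a\le\exp(b^3)$.*

The hypotheses imply $\delta_k\le1/a_k$. Therefore $a_{k+1}\le2a_k$, since otherwise $a$ would grow geometrically, contradicting (4.2). Define the nonnegative tame sequence
$$L_k=\frac{a_{k+1}-a_k}{a_k\,\delta_k}.$$
For every integer $N\geq1$ we have $L_k\le a_k^{1/N}$. Otherwise, eventually
$$\delta_k\le\frac{a_{k+1}-a_k}{a_k^{1+1/N}}\le4\int_{a_k}^{a_{k+1}}z^{-1-1/N}\,dz,$$
which again contradicts (4.2).

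So $b=\max\{y,L\}$ satisfies $a\gg b$. Since $b$ is eventually increasing, for a fixed large $k_0$,
$$\log a_k\le\log a_{k_0}+\sum_{i=k_0}^{k-1}L_i\delta_i\le\log a_{k_0}+b_ky_k\le b_k^3 .$$
This proves the claim.

Apply the claim repeatedly, producing $a^{(0)}\gg a^{(1)}\gg\cdots$, for as long as $a^{(j)}\gg y$. A chain $a^{(0)}\gg\dots\gg a^{(d-1)}\gg y$ is impossible. So the process stops at some $j\le d-1$ with $a^{(j)}\le y^N$. Moreover,
$$k-k_0\le\sum_{i=k_0}^{k-1}\delta_i\,a_i^{(0)}\le y_ka_k^{(0)},$$
and hence $k\le(a_k^{(0)})^3$.

For large $z$ we have $(\exp^{[i]}z)^3\le\exp^{[i]}(z^3)$. Combining this with $a^{(i)}\le\exp\big((a^{(i+1)})^3\big)$ gives
$$k\le\exp^{[j]}\big(y_k^{3^{j+1}N}\big)\le\exp^{[d-1]}\big(y_k^{3^dN}\big).$$
The theorem follows with $\nu=1/(3^dN)$. ∎

### 4.4 Proof of Theorem 3.4

Translate so that $x^*=0$, and assume the run is not eventually constant. Put
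$$r(x)=f(x)-f(0),\qquad D(x)=f(x)-f(T(x)).$$
A subscript $k$ denotes the value at $x_k$, and $k$ is always large. By (2.1), $r_k>0$, $D_k=r_k-r_{k+1}>0$ and $g(x_k)<0$. The positive constants $c,C$ may change from line to line.

If $d=1$, apply (S3) to $D$ on each side of $0$ that is visited infinitely often. This gives $r_k-r_{k+1}\ge c|x_k|^N\ge c\,r_k^N$ for some $N\ge2$, so $r_k=O(k^{-1/(N-1)})$. From now on let $d=2$. It suffices to find $q$ with
$$D_k\ge\exp(-r_k^{-q-1}). \tag{4.3}$$
Indeed, $E(r)=\exp(r^{-q-1})$ is convex and decreasing, so (4.3) gives $E(r_{k+1})-E(r_k)\ge|E'(r_k)|D_k\ge2$. Then $E(r_k)\ge k$, as required.

*Step 1: the fixed points.* Let $K=\{x\in\mathcal F\mid\|x\|\le1,\ r(x)\ge0\}$, and let $Z$ be the zero set of the continuous function $D$ in $K$. The points of $Z$ are fixed by $T$, and $0\in Z$.

Near $0$, every point of $Z$ has $r=0$ or $g=0$. Otherwise, curve selection gives an arc in $Z\cap\{r>0,\ g<0\}$ ending at $0$. Each $z$ on this arc locally minimizes $f+\kappa^2\|\cdot-z\|^2$ over $X$. So $f$ has zero derivative along the arc, which contradicts $r>0$.

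Let $Y=Z\cap\{g=0\}$. If $0\notin Y$, then $\operatorname{dist}(x_k,Z)\ge r_k/M$, and (S2) gives (4.3). So assume $0\in Y$, and put $v=\operatorname{dist}(\cdot,Y)$. Then
$$\min\{r_k/M,v_k\}\le\operatorname{dist}(x_k,Z)\le v_k.$$
By (S2), there is $N_0\geq1$ with
$$c\min\{r_k,v_k\}^{N_0}\le D_k\le Cv_k^{1/N_0}. \tag{4.4}$$
Since $g$ vanishes on $Y$, (2.1) also gives
$$Mv_{k+1}\ge-g(x_{k+1})\ge\kappa^2\|x_{k+1}-x_k\|^2\ge\kappa^2D_k^2/M^2. \tag{4.5}$$

*Step 2: two types of component.* Apply Lemma 3.2 to $R=(v-v\circ T)/D$, extended by zero where it is undefined. We have $r_k/M\le\|x_k\|\le1$ and $v_k\le1$. So there are $q\ge2$ and $\theta\in(0,1)$ such that, for each component of $\Omega$, one of the following holds at all late iterates in that component:
$$\text{(I)}\quad v_k-v_{k+1}\le r_k^{-q}v_kD_k,\qquad\qquad\text{(II)}\quad v_k-v_{k+1}\ge r_k^{q}v_k^{1-\theta}D_k .$$
Type (I) occurs when $R\le0$ or $b\ge1$, and type (II) when $b<1$.

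Fix $L>\max\{2NN_0,\ qN_0,\ (q+2)/\theta\}$, and call $k$ *thin* if $v_k<r_k^L$. For thin $k$, (2.1) and (4.4) show that both $v_k$ and $\|x_{k+1}-x_k\|$ are $o(\|x_k\|^N)$. The segment $[x_k,x_{k+1}]$ avoids $Y$, because $g<0$ on it. So this segment lies in a single component of $\Omega$.

*Step 3: thin iterates are of type (I).* At a thin iterate of type (II), concavity of $z^\theta$ and convexity of $z^{L\theta}$ give
$$v_k^\theta-v_{k+1}^\theta\ge\theta r_k^qD_k\ge L\theta\,r_k^{L\theta-1}D_k\ge r_k^{L\theta}-r_{k+1}^{L\theta}.$$
Thus the negative quantity $v_k^\theta-r_k^{L\theta}$ does not increase. The next iterate is again thin and lies in the same component. By induction, this quantity stays below a negative constant. This is impossible, since it tends to zero.

*Step 4: conclusion.* Let $\Psi_k=\log(1/v_k)-r_k^{-q}$. If $k$ is thin, (4.4) gives $r_k^{-q}D_k\le\frac12$. Then (I) yields
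$$\log(v_k/v_{k+1})\le2r_k^{-q}D_k\le r_{k+1}^{-q}-r_k^{-q},$$
so $\Psi_{k+1}\le\Psi_k$.

If $k$ is not thin, (4.4) and (4.5) give $v_{k+1}\ge c\,r_k^{2LN_0}$, so $\Psi_{k+1}\le0$. Hence $\Psi_k$ is bounded above, which means $v_k\ge c\exp(-r_k^{-q})$. Now (4.4) implies (4.3). ∎

### 4.5 Proof of Lemmas

**4.5.1 Proof of Lemma 2.1.** Let $F_x$ and $G_x$ be the objective and constraint of the subproblem at $x$. Both are $\mu$-strongly convex, where $\mu=\hat\rho-\rho$. The subproblem's feasible set is convex and contains $x$, which gives (2.1). Condition (2.2) is the FJ condition of the subproblem, with multipliers scaled to sum to $1/\hat\rho$. Semialgebraicity follows from Tarski-Seidenberg.

The function $\max\{F_x-F_x(T(x)),G_x\}$ is $\mu$-strongly convex, nonnegative on $X$, and zero at $T(x)$. Hence for all $z\in X$,
$$\max\{F_x(z)-F_x(T(x)),\ G_x(z)\}\ge\tfrac\mu2\|z-T(x)\|^2 .$$
Let $x^j\to x$ in $\mathcal F$. By (2.1), $\|T(x^j)-x^j\|\le M/\kappa^2$. Any cluster point $\bar z$ of $T(x^j)$ is feasible for the subproblem at $x$. Apply the inequality at $x^j$ with $z=T(x)$, and pass to the limit. The left side becomes nonpositive, so $\bar z=T(x)$. ∎

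**4.5.2 Proof of Lemma 3.1.** (a) We have $5w_n^2\le5\cdot10^{-4}w_i$ for all $i$. This gives the ratio bounds and $w'\in\operatorname{int}P$. With $w'_{n+1}=0$,
$$\partial_i\varphi(w')=(2-\theta_i)\frac{w_i'}{w_{i-1}'},\qquad\theta_i=\frac{(w_{i+1}')^2\,w_{i-1}'}{(w_i')^3}\in\big[0,\tfrac14\big].$$
The definition of $W$ gives $\sum_iw_i'/w_{i-1}'\le3\cdot10^{-4}$, and the gradient bound follows.

(b) The same estimates give $\|\nabla\varphi(w')+\eta\|\le10^{-3}$. They also show that $w_i=(1+a_i)w_i'$, where
$$\frac{3\tau}{2w_{i-1}'}\le a_i\le\frac{9\tau}{4w_{i-1}'},\qquad a_i\le0.002. \tag{4.6}$$
So $w'\le w$. Since $w_i'/w_{i-1}'\le3\cdot10^{-4}$, we have $a_{i+1}\ge3a_i$, and hence $1+a_{i+1}\ge(1+a_i)^2$. Thus $w_{i+1}/w_i^2$ does not increase, and $w'\in W$.

(c) Suppose $\sum_k\tau_k<\infty$. By (4.6), $\inf_kw_{i-1}^k>0$ implies $\inf_kw_i^k>0$. Starting from $w_0=1$, we obtain $\inf_kw_n^k>0$. Then $\tau_k$ is bounded away from zero, a contradiction. So $\sum_k\tau_k=\infty$, and (4.6) gives $w_1^k\to0$. Hence $w^k\to0$.

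For each step and each $i<n$, (4.6) and $\sqrt{w_i'}\le w_{i-1}'$ give
$$\frac1{\sqrt{w_i'}}-\frac1{\sqrt{w_i}}\ \le\ \frac{a_i}{2\sqrt{w_i'}}\ \le\ \frac{9\tau}{8w_i'}\ \le\ \log(1+a_{i+1})=\log\frac1{w_{i+1}'}-\log\frac1{w_{i+1}} .$$
Summing over the steps, $\log(1/w_{i+1}^k)\ge(w_i^k)^{-1/2}-C$. In terms of $z_i^k=\frac14(w_i^k)^{-1/2}$, this implies
$$z_{i+1}^k\ge\exp(z_i^k)\quad\text{for large }k. \tag{4.7}$$

The bound on the step length gives $1/w_n^{k+1}-1/w_n^k\le6$. So $z_n^k\le k$ for large $k$. By (4.7), $z_1^k\le\log^{[n-1]}k$, which is the claimed bound.

Finally, (4.7) shows that the ratio of any two distinct monomials in $w^k$ tends to $0$ or $\infty$. Every nonzero polynomial therefore has a dominant term, which fixes its sign. ∎

**4.5.3 Proof of Lemma 3.2.** In a punctured neighborhood of $0$, the boundary of $Y$ consists of finitely many half-branches. After a rotation, each is a graph $\{(t,\chi(t))\}$ over small $t>0$, with $\chi'(t)\to0$. Distinct branches are separated by at least a fixed power of $\|x\|$.

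Hence, for large $N$ and small $\delta$, the one-sided regions
$$\{(t,\chi(t)\pm z)\mid 0<t<2\delta,\ 0<z<t^{N-1}\}$$
are open, pairwise disjoint, and cover $\Omega$. So each component of $\Omega$ lies in one of them. On that component, $\|x\|$ is within constant factors of $t$, and $v$ is within constant factors of $z$.

Apply (S3) to $z\mapsto R(t,\chi(t)\pm z)$ over the real closed field of semialgebraic germs at $t=0^+$ [2, Section 3.3]. This gives a positive germ $z_0(t)$ such that, for small $t$ and $0<z<z_0(t)$, either $R$ vanishes identically or
$$\tfrac12\le\frac{R}{c(t)z^b}\le2$$
for a nonzero germ $c(t)$. Now apply (S3) over $\mathbb R$ to $c$ and $z_0$, then increase $N$ and decrease $\delta$ as needed. ∎

## 5 Rates with Sparsity Inducing SCAD Constraints

We now take the constraint used in [11], namely $g(x)=\sum_is(x_i)-p$, where
$$s(z)=\begin{cases}2|z|,&|z|\le1,\\ 3-(2-|z|)^2,&1<|z|\le2,\\ 3,&|z|>2.\end{cases}$$
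This $g$ is $2$-weakly convex. For $p=3\ell$, MFCQ fails at every point with $\ell$ entries of magnitude at least $2$ and all other entries zero. Proofs for this section are in Appendix A.

### 5.1 Slow Convergence to a KKT Point

The constraint in Theorem 3.1 is very flat, whereas SCAD flattens only quadratically. A nonsmooth objective can make up the difference by holding the iterates on a parabola.

**Theorem 5.1.** *Let $d=n+2\ge4$, $X=[-10,10]^d$ and $p=3(d-1)$. Write $x=(3+w_1,\dots,3+w_n,\,2-u,\,y)$, and let*
$$f(x)=h(w)+|u-w_n^2|+|y|.$$
*This objective is $2$-weakly convex, and its unique minimizer $x^*=(3,\dots,3,2,0)$ is feasible. Let $\hat\rho\ge3$, and start from any point with $w\in W$, $u=w_n^2$ and $y=0$. Then $x_k\to x^*$, and for large $k$,*
$$\|x_k-x^*\|\ge\big(4\log^{[d-3]}k\big)^{-2}.$$
*For small $\epsilon$, no iterate with $k\le\exp^{[d-3]}\big((128\sqrt n\,\epsilon)^{-1/2}\big)$ is $(\epsilon,\epsilon)$-KKT.*

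### 5.2 Fast Convergence to a Non-KKT Point

Let $p=3\ell$. Call $\bar x\in\operatorname{int}X$ a *cusp point* if one entry $\bar x_j$ has magnitude $2$, a set $B$ of $\ell-1$ entries have larger magnitude, and the others vanish. If $f$ is $C^1$ near $\bar x$, put
$$c(x)=-\operatorname{sign}(\bar x_j)\,\partial_jf(x),\qquad b(x)=\|\nabla_Bf(x)\|.$$
The set $\partial g(\bar x)$ has factors $\{0\}$ on the support of $\bar x$ and $[-2,2]$ elsewhere. So $\bar x$ is always an FJ point, and it is a KKT point exactly when $b(\bar x)=c(\bar x)=0$.

**Theorem 5.2.** *Let Assumption A hold with $\hat\rho>2$, and let $f$ be $C^1$ near a cusp point $\bar x$.*

*(a) If $\kappa c(\bar x)<b(\bar x)$, no run with $g(x_0)<0$ converges to $\bar x$.*

*(b) If $\kappa c(\bar x)>b(\bar x)$, every run started sufficiently near $\bar x$ with $g(x_0)<0$ converges to a cusp point $x^*$ that is neither a KKT point nor a local minimizer. Moreover,*
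$$\|x_k-x^*\|^{1/k}\to\frac1Q,\qquad\frac{\lambda_{k+1}}{\lambda_k}\to Q:=1+\frac{Ac-1}{\kappa^2}>1 .$$
*Here $b,c$ are evaluated at $x^*$, and $A$ is the positive root of $A^2b^2+(Ac-1)^2=\kappa^2$.*

Part (b) produces the symptoms reported in [11] at $p=90$: settled iterates and rapidly diverging multipliers. Those experiments use inexact steps and a nonsmooth objective, so the theorem offers a possible explanation but does not cover them.

## 6 Conclusion and Future Directions

Without constraint qualification, semialgebraic structure does not give the iteration (1.2) a polynomial rate. The worst rate in dimension $d$ involves exactly $d-1$ logarithms among non-oscillating runs, and among all convergent runs when $d\le2$. Under SCAD constraints, a run can converge linearly to a non-KKT point, or at an iterated logarithmic rate to the global minimizer. It remains open whether oscillating runs can be slower still when $d\ge3$, and whether relaxing the subproblem constraint at a suitable rate restores polynomial convergence.

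## A Deferred Proofs

Near a cusp point, let $u=2-|x_j|$, and let $y$ collect the entries outside its support. Then
$$g=2\|y\|_1-\max\{u,0\}^2.$$
Let $x$ be strictly feasible and close to the cusp point, so that $u>0$. Every feasible point of the subproblem in this neighborhood has $\kappa\|\Delta\|\le\max\{u',0\}\le u+\|\Delta\|$. By convexity, the whole feasible set of the subproblem lies within $u/(\kappa-1)$ of $x$. Since $x'=T(x)$ is strictly feasible,
$$u'>0,\qquad\kappa\|\Delta\|\le u',\qquad\|\Delta\|\le\frac u{\kappa-1}. \tag{A.1}$$

### A.1 Proof of Theorem 5.1

Weak convexity follows from $|u-w_n^2|+w_n^2=\max\{u,\,2w_n^2-u\}$. The minimizer is unique by (3.1) and the convexity of $h$.

Suppose $w\in W$, $u=w_n^2$ and $y=0$. The local formula for $g$ holds within distance $\frac12$ of $x$. Since $\kappa\ge1.2$, (A.1) applies and gives $\|\Delta\|\le5w_n^2$. The subproblem is symmetric in $y$ and has a unique solution, so $y'=0$.

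By (2.2), for some subgradient $\xi\in[-1,1]$ of $|\cdot|$ at $u'-(w_n')^2$,
$$w-w'=\alpha\big(\nabla\varphi(w')-2\xi w_n'\mathbf e_n\big),\qquad u-u'=\alpha\xi-2\beta u'.$$
Since $n\ge2$, we have $w_{n-1}'\le\frac18$, so $w\to w'$ is a cascade step of size $\alpha$. Hence $w'\in W$ and
$$0\le w_n^2-(w_n')^2\le\|w-w'\|\le10^{-3}\alpha. \tag{A.2}$$

*The iterates stay on the parabola.* If $u'<(w_n')^2$, then $\xi=-1$. This gives $u'\ge u=w_n^2\ge(w_n')^2$, a contradiction.

If $u'>(w_n')^2$, then $\xi=1$, and (A.2) gives $\alpha-2\beta u'<10^{-3}\alpha$. So $\beta>0$, the constraint is active, and $u'=\kappa\|\Delta\|$. Therefore
$$0.999\,\alpha<2\beta u'\le\|\Delta\|/\kappa .$$
It follows that
$$\|\Delta\|\le\|w-w'\|+\max\{\alpha,2\beta u'\}\le1.01\|\Delta\|/\kappa.$$
This is impossible, since $\Delta\ne0$. Thus $u'=(w_n')^2$.

By (A.2), $\|\Delta\|\le\alpha$. So either $\beta=0$ and $\alpha=1/\hat\rho$, or $\alpha\ge\|\Delta\|=(w_n')^2/\kappa$. Lemma 3.1(c) now gives convergence and the rate.

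*The KKT bound.* Suppose $x_k$ is within $\epsilon$ of an $\epsilon$-KKT point, whose $w$-part we call $\tilde w$. For small $\epsilon$, that point is interior to $X$, and $g$ is locally independent of $w$. So some $\zeta\in\partial h(\tilde w)$ and $|\xi|\le1$ satisfy $\|\zeta-2\xi\tilde w_n\mathbf e_n\|\le\epsilon$. By (3.1) and convexity,
$$\|\tilde w\|_\infty^2\le h(\tilde w)\le\langle\zeta,\tilde w\rangle\le\epsilon\|\tilde w\|+2\tilde w_n^2 .$$

Let $\omega=w_1^k$, and suppose $\omega\ge8\sqrt n\,\epsilon$. Then $\frac78\omega\le\|\tilde w\|_\infty\le\frac98\omega$ and $|\tilde w_n|\le\omega^2+\epsilon\le\omega/4$. The display becomes $\frac{49}{64}\omega^2\le\frac{17}{64}\omega^2$, which is false.

Hence $w_1^k<8\sqrt n\,\epsilon$. For small $\epsilon$ this forces $k$ to be large, and Lemma 3.1(c) gives $\log^{[n-1]}k>(128\sqrt n\,\epsilon)^{-1/2}$. ∎

### A.2 Proof of Theorem 5.2

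In both cases $(b,c)\ne0$ near $\bar x$. Let $x$ be strictly feasible and near $\bar x$. By (A.1), $u$ and $u'$ are within constant factors of each other, and $\|\Delta\|=O(u)$. Feasibility gives $\|y\|_1,\|y'\|_1=O(u^2)$. Condition (2.2) includes
$$x_B-x_B'=\alpha\nabla_Bf(x'),\qquad u-u'=\alpha\,c(x')-2\beta u'.$$

These equations force $\alpha=O(u)$. So $\beta=1/(2\kappa^2)-O(u)>0$, and the constraint is active. If some $y_i'\ne0$, then (2.2) gives $|y_i-y_i'|\ge2\beta-O(\alpha)$, which is impossible for small $u$. Thus $y'=0$ and $\kappa\|\Delta\|=u'$.

The quantity $\tilde A=\kappa^2\alpha/u'$ is nonnegative and bounded. In terms of it,
$$\frac u{u'}=1+\frac{\tilde Ac(x')-1}{\kappa^2}+O(u),\qquad \tilde A^2b(x')^2+\big(\tilde Ac(x')-1\big)^2=\kappa^2+O(u).$$
Since $\kappa>1$, the quadratic $A^2b^2+(Ac-1)^2-\kappa^2$ is negative at $0$ and has exactly one positive root. So as $x$ tends to any cusp point near $\bar x$,
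$$u/u'\to Q,\qquad\lambda u'=\beta u'/\alpha\to1/(2A), \tag{A.3}$$
with $A$ and $Q$ evaluated at that cusp point.

If $c\le0$, then $Q<1$ and $\kappa c<b$. If $c>0$, the quadratic takes the value $b^2/c^2-\kappa^2$ at $1/c$. In both cases, $Q-1$ has the sign of $\kappa c-b$.

(a) If a run converged to $\bar x$, then by (A.3) the positive numbers $u_k$ would eventually increase while tending to zero. This is a contradiction.

(b) Choose a small ball around $\bar x$ on whose closure $\kappa c>b$, and on which $u/u'\ge Q_0>1$ at strictly feasible points. While the run stays in this ball, (A.1) bounds its total length by $u_0Q_0/((\kappa-1)(Q_0-1))$. A run started close enough to $\bar x$ therefore stays in the ball and converges.

Its limit $x^*$ has $u=0$ and $y=0$, so it is a cusp point. Also $u_k\le\|x_k-x^*\|=O(u_k)$. Both rates now follow from (A.3).

Finally, $c(x^*)>0$, so $x^*$ is not a KKT point. Increasing $|x_j^*|$ slightly keeps $g=0$ and decreases $f$, so $x^*$ is not a local minimizer. ∎
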